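# Trading the Halting Problem for Semantic Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm{TxtBC}_n$ be the model, due to Jain, Stephan and Terwijn, of behaviourally correct language learning with at most $n$ semantic mind changes. Such changes can be detected with the halting problem $K$, so $\mathrm{TxtBC}_n\subseteq \mathrm{TxtEx}_n[K]$. We ask whether, conversely, the oracle can be eliminated at the price of counting mind changes semantically. We prove that for classes that are vacillatorily learnable with $b$ final grammars, $n$ mind changes relative to $K$ can be traded for $2bn+1$ semantic ones, and that this is optimal for all $b$ and $n$. No Turing degree other than that of $K$ characterizes bounded semantic mind changes in this way. We also show that every class in $\mathrm{TxtEx}\cap\mathrm{TxtBC}_n$ has a single learner that converges syntactically and makes at most $2n$ semantic mind changes, which is again optimal. For function learning neither simulation is possible with any finite bound.

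**Keywords.** Inductive inference, behaviourally correct learning, semantic mind changes, oracles, vacillatory learning.

## 1 Introduction

In Gold's model of explanatory learning [11], a learner reads a text for a recursively enumerable language and has to settle on one grammar for it. In behaviourally correct learning [7,14] only the languages generated by the hypotheses have to settle. Vacillatory learning [5,14] lies in between: in the limit the learner may alternate among finitely many correct grammars. The usual measure of the efficiency of an explanatory learner is its number of mind changes [2,8].

Jain, Stephan and Terwijn [13] gave a corresponding measure for behaviourally correct learners, which counts a change of hypothesis only if it changes the function or language conjectured. This measure is unusual in that the learner cannot observe it. A learner with access to the halting problem $K$ can observe it, and can therefore skip all other changes. This raises the question studied here. *Is counting mind changes semantically as good as having the halting problem?* In other words, can a $K$-recursive learner with few mind changes be replaced by a recursive learner with few semantic mind changes? The class must of course be learnable without an oracle, and it turns out that the answer depends on the sense in which it is.

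Oracles in inductive inference have been studied extensively [9,10,12], as have semantic restrictions on explanatory learners [1,6]. The closest results known to us are that finitely many queries to $K$ do not increase the power of explanatory learning [9,10], and the comparisons of semantic and syntactic bounds in [13]. The first gives no constant bound on mind changes, and the second involves no oracles. To our knowledge the question above has not been considered.

In Section 3 we show that if a class is vacillatorily learnable with $b$ final grammars, then $n$ mind changes relative to $K$ cost exactly $2bn+1$ semantic mind changes in the worst case. In particular, an explanatorily learnable class admits a constant bound on semantic mind changes if and only if it admits a constant bound on mind changes relative to $K$. This property determines the Turing degree of $K$.

In Section 4 we treat confidence and unions. It was shown in [13] that a union of two confidently learnable classes need not be learnable at all. We show that the union is confidently learnable whenever it is vacillatorily learnable, and that behaviourally correct learnability is not enough.

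In Section 5 we show that syntactic convergence and a semantic bound can be achieved by the same learner, at the cost of doubling the bound. Finally, in Section 6 we prove that the doubling is necessary, and that both simulations fail for function learning.

## 2 Preliminaries and Notation

Our notation mostly follows [13]. $\varphi_e$ is the $e$-th partial recursive function, $W_e$ is its domain, and $K_s$ is the part of $K$ enumerated in $s$ steps. A *text* for $L$ is an infinite sequence $t$ over $L\cup\{\#\}$ in which every element of $L$ occurs, and $t[s]$ is its initial segment of length $s$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. We say that $\sigma$ is *from* $X$ if $\mathrm{content}(\sigma)\subseteq X$. The prefix relation is $\preceq$. Finite objects are identified with their codes.

A *learner* is a total function from finite sequences to $\mathbb N\cup\{?\}$ that outputs "?" only before its first numerical hypothesis. Learners are recursive unless an oracle is mentioned. A *mind change* occurs when two consecutive numerical hypotheses $i,j$ differ, and it is *semantic* if $W_i\neq W_j$. A *turning point* of a learner is a sequence at which it outputs its first numerical hypothesis or makes a mind change.

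A learner $\mathrm{TxtBC}$-*learns* $L$ if on every text for $L$ almost all of its hypotheses are indices for $L$. It $\mathrm{TxtFex}_b$-*learns* $L$ if in addition, on every such text, almost all hypotheses belong to a set of at most $b$ indices. For $b=*$ this set need only be finite. $\mathrm{TxtEx}$ is $\mathrm{TxtFex}_1$. The same names denote the families of learnable classes.

In $\mathrm{TxtEx}_n$ and $\mathrm{TxtBC}_n$ at most $n$ mind changes, respectively semantic mind changes, are allowed on texts for languages in the class. In $\mathrm{ConfTxtEx}$ and $\mathrm{ConfTxtBC}$ their number must be finite on every text. The suffix $[A]$ means that the learner may be $A$-recursive. Its hypotheses are still ordinary indices. We always assume that a $\mathrm{TxtEx}_n[A]$-learner obeys its bound on all texts, which it can do by counting. $\mathrm{Ex}$, $\mathrm{BC}_n$ and so on are the corresponding notions for learning programs for recursive functions.

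We need the following form of the locking sequences of Blum and Blum [3] and Case [5].

**Definition 1** A *trap* for $M$ on $X$ is a pair $(\rho,E)$ such that $\rho$ is from $X$, $E\subseteq\mathbb N$ is finite, and $M(\rho\tau)\in E$ for every $\tau$ from $X$. Its *size* is $|E|$.

Note that $K$ can decide, uniformly in $e$, whether a pair is a trap for $M$ on $W_e$.

**Lemma 2** (Based on [3,5]) *Suppose that $M$ $\mathrm{TxtFex}_b$-learns $L$. Then $M$ has a trap on $L$, and in every such trap $(\rho,E)$ the set $E$ contains an index for $L$. If the trap has minimal size, then $|E|\le b$ and $E$ consists of indices for $L$.*

*Proof.* All sequences in this proof are from $L$. Let $O(\sigma)$ be the set of outputs of $M$ on extensions of $\sigma$. Every $\sigma$ has an extension $\rho$ such that $O(\rho)$ is a finite set of indices for $L$. Otherwise we could build a text for $L$ on which infinitely many outputs are new or wrong. Choose such a $\rho$ with $|O(\rho)|$ minimal. Then $O(\rho')=O(\rho)$ for all $\rho'\succeq\rho$, so on some text for $L$ every member of $O(\rho)$ is output infinitely often. Hence $|O(\rho)|\le b$. Now $(\rho,O(\rho))$ is a trap, and $O(\rho)\subseteq E$ whenever $(\sigma,E)$ is a trap. All claims follow. □

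## 3 Eliminating the oracle

We begin with the easy direction.

**Proposition 3** $\mathrm{TxtBC}_n\subseteq\mathrm{TxtEx}_n[K]$ *and* $\mathrm{ConfTxtBC}\subseteq\mathrm{ConfTxtEx}[K]$.

*Proof.* Given $N$, the new learner outputs $N(t[k])$ for a pointer $k$, which is first placed at the first numerical hypothesis. At time $s$ the pointer moves to the least $k'$ with $k<k'\le s$, if any, such that $W_{N(t[k])}$ and $W_{N(t[k'])}$ differ below $s$. Every move passes a semantic mind change of $N$, and $N$ makes none beyond the final position. □

For the converse we use hypotheses that enumerate all of $\mathbb N$ when the assumption behind them is refuted. This device is known as poisoning (see Case and Kötzing [6]). The next lemma applies it to many assumptions at once. The empty intersection is $\mathbb N$.

**Lemma 4** *Let $R$ be r.e. in $K$, let $U_0,U_1,\dots$ be uniformly r.e., and let "$r$ is active on $\sigma$" be a recursive relation. Then there are a recursive learner $N$ and numbers $w_r$, $r\in R$, such that for all $\sigma$,*
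$$W_{N(\sigma)}=\bigcap\{U_r : r\in R,\ w_r\le|\sigma|,\ r\text{ is active on }\sigma\}.$$

*Proof.* Take a recursive $S$ such that $r\in R\iff\exists w\,\forall z\,S(r,w,z)$. Let $N(\sigma)$ enumerate $x$ if, for all $r,w\le|\sigma|$ with $r$ active on $\sigma$, we have $x\in U_r$ or $\exists z\,\neg S(r,w,z)$. Let $w_r$ be the maximum of $r$ and the least $w$ with $\forall z\,S(r,w,z)$. □

We call the members of $R$ *rules*, and say that those occurring in the intersection are *in force* on $\sigma$.

**Theorem 5** *For all $b\geq1$ and $n\in\mathbb N$, $\mathrm{TxtFex}_b\cap\mathrm{TxtEx}_n[K]\subseteq\mathrm{TxtBC}_{2bn+1}$. Furthermore, $\mathrm{TxtEx}_0[K]\subseteq \mathrm{TxtBC}_1$. In both cases the new learner obeys its bound on every text.*

*Proof.* Let $M$ be a $\mathrm{TxtFex}_b$-learner and $P$ a $\mathrm{TxtEx}_n[K]$-learner for $\mathcal L$. On each text $P$ has at most $n+1$ turning points. We call the $(n+1)$-th one *closing*.

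A trap for $M$ on $W_e$ is a *record for $e$* if its size is at most $b$ and every trap for $M$ on $W_e$ with a smaller code has a larger size. This property is decidable in $K$. There are at most $b$ records for $e$. If $W_e\in\mathcal L$, then by Lemma 2 one of them is a trap of minimal size.

Apply Lemma 4 to the following rules.

- For a closing turning point $\alpha$ and $e=P(\alpha)$ there is a rule $(\alpha,e)$ with set $W_e$. It is active on $\sigma$ if $\alpha\preceq\sigma$.
- For any other turning point $\alpha$, for $e=P(\alpha)$, and for each record $(\rho,E)$ for $e$, there is a rule $(\alpha,e,\rho,E)$ with set $\bigcup_{i\in E}W_i$. It is active on $\sigma$ if $\alpha\preceq\sigma$, $\rho$ is from $\mathrm{content}(\sigma)$, and $M(\rho\tau)\in E$ for all $\tau$ from $\mathrm{content}(\sigma)$ with $|\tau|\le|\sigma|$.

Let $N$ be the resulting learner and fix any text. At most one rule of the first kind ever comes into force, and it then stays in force. At most $bn$ rules of the second kind ever come into force, each during a single interval of time. So the set of rules in force changes at most $2bn+1$ times, and the same holds for the language conjectured by $N$.

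Now suppose that the text is for $L\in\mathcal L$, and consider the rules that stay in force forever. A rule of the first kind comes from the final hypothesis of $P$, so its set is $L$. For a rule of the second kind, $(\rho,E)$ is a trap on $L$, so its set includes $L$ by Lemma 2.

It remains to find one such rule whose set equals $L$. Let $\alpha$ be the last turning point and let $e=P(\alpha)$, so that $W_e=L$. If $\alpha$ is closing we take $(\alpha,e)$. Otherwise we take the rule given by the record of minimal size. It is eventually in force forever, and its set is $L$ by Lemma 2.

For $n=0$ there are no rules of the second kind, so $M$ is not needed. □

Next we show that none of these mind changes can be saved. The search for overgeneralizations in the proof is as in [13, Theorem 25]. Here $b+1$ such searches are nested, and the learner is led down a chain of languages and then up again.

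**Theorem 6** *For all $b\ge1$ and $n\in\mathbb N$, $\mathrm{TxtFex}_b\cap\mathrm{TxtEx}_n[K]\not\subseteq\mathrm{TxtBC}_{2bn}$.*

*Proof.* For every $e$ we define a nonempty language $L_e$ that $N=\varphi_e$ does not $\mathrm{TxtBC}_{2bn}$-learn. Its elements have the form $\langle e,k,\sigma,x\rangle$, and we call $k$ the *level* of such an element. We read $W_{N(\tau)}$ as $\emptyset$ if $N(\tau)$ is undefined or "?".

*The module for $(e,k,\sigma)$.* The module is an effective procedure that enumerates sets $A_1\subseteq\dots\subseteq A_{b+1}$. Whatever is put into $A_j$ is also put into every $A_i$ with $i>j$. A *fresh* element is a number $\langle e,k,\sigma,x\rangle$ not used before. The module maintains a sequence $\tau$. Initially $\tau$ is $\sigma$ followed by a fresh element, and all $A_j$ equal $\mathrm{content}(\tau)$. To *list* a set means to append its current elements and one $\#$ to $\tau$.

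The module works through the $2b$ tasks
$$D_{b+1},D_b,\dots,D_1,\ U_2,\dots,U_b$$
in this order. The subscript of a task is its *height*.

- Task $D_j$. Put the current elements of $A_j$ into $A_1$ and list $A_j$. Then, adding a fresh element to $A_j$ at each step, search for $\tau'\succeq\tau$ from $A_j$ and $y\in A_j-\mathrm{content}(\tau')$ with $\mathrm{content}(\sigma)\cup\{y\}\subseteq W_{N(\tau')}$. If they are found, let $\tau=\tau'$ and $y_j=y$, and put $\mathrm{content}(\tau)$ into $A_1$.
- Task $U_j$. List $A_j$ and search for $\ell$ with $y_j\in W_{N(\tau\#^\ell)}$. If it is found, replace $\tau$ by $\tau\#^\ell$.

The value of $\tau$ when a task is completed is the *checkpoint* of that task. At all times the module watches the completed tasks of height $j\le b$. If it sees $y_{j+1}\in W_{N(\pi)}$ for the checkpoint $\pi$ of such a task, an *interrupt of height $j$* occurs. Then $D_j$ and all later tasks are cancelled, $y_1,\dots,y_j$ become undefined, $\tau$ is reset to $\pi$, and work resumes with $D_j$.

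By induction, $\tau$ is from $A_j$ whenever a task of height $j$ starts or is completed. Moreover, for $j\geq2$,
$$y_j\in A_j-A_{j-1}\quad\text{as long as } y_j \text{ is defined.}\tag{1}$$
Indeed, $A_{j-1}=\mathrm{content}(\tau')$ when $y_j$ is chosen, and until $y_j$ is cancelled all new elements of $A_{j-1}$ are fresh. There are three cases.

*Case 1: There are infinitely many interrupts.* Let $j\le b$ be the greatest height that occurs infinitely often. Eventually $y_{j+1},\dots,y_{b+1}$ are permanent, and by (1) they are outside $A_j$. Since $D_j$ is started infinitely often, $A_1=\dots=A_j$. From some point on, each checkpoint that causes an interrupt of height $j$ extends the previous such checkpoint followed by a listing of $A_j$. These checkpoints therefore form a text for $A_j$, and at each of them $N$ conjectures a set containing $y_{j+1}$. So $N$ does not TxtBC-learn $A_1$.

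*Case 2: From some point on, a task of height $j$ runs forever.* If it is $D_j$, then $A_j$ is infinite, so $N$ does not conjecture $A_j$ on any extension of $\tau$ from $A_j$. If it is $U_j$, then $\tau\#^\infty$ is a text for $A_j$ on which $N$ almost always omits $y_j$. So $N$ does not TxtBC-learn $A_j$.

*Case 3: From some point on, all tasks remain completed.* Their $2b$ checkpoints form a chain of prefixes of the final $\tau$. The language conjectured at a checkpoint of height $j$ contains $y_j$, and if $j\le b$ it omits $y_{j+1}$. Consecutive heights differ by one, so consecutive languages differ. The first language includes $\mathrm{content}(\sigma)$, and the last one omits $y_{b+1}$.

*The language $L_e$.* Let $\sigma_0$ be empty, and for $k=0,\dots,n-1$ consider the module for $(e,k,\sigma_k)$. In Case 1 let $L_e=A_1$, and in Case 2 let $L_e=A_j$. In Case 3 continue with $\sigma_{k+1}=\tau y_{b+1}$.

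If $\sigma_n$ is reached, let $z_i=\langle e,n,\sigma_n,i\rangle$ for $i=0,1$, and let $F=\mathrm{content}(\sigma_nz_0)$. Let $\pi^*$ be the shortest sequence $\sigma_nz_0\#^\ell$ with $F\subseteq W_{N(\pi^*)}$, if there is one. Put $L_e=F\cup\{z_1\}$ if $\pi^*$ exists and $z_1\notin W_{N(\pi^*)}$. Otherwise put $L_e=F$.

Suppose that $N$ TxtBC-learns $L_e$. Then all $n$ modules are in Case 3 and $\pi^*$ exists. Take a text for $L_e$ that extends $\pi^*$. Consider the languages conjectured at the $2bn$ checkpoints, at $\pi^*$, and in the limit. The last language of each module omits its $y_{b+1}$, whereas the next language contains it. Also $z_1$ distinguishes $W_{N(\pi^*)}$ from $L_e$. So any two consecutive ones of these $2bn+2$ languages differ. Hence $\mathcal L=\{L_e:e\in\mathbb N\}\notin\mathrm{TxtBC}_{2bn}$.

*Proof that $\mathcal L\in\mathrm{TxtEx}_n[K]$.* The learner reads $e$ from the first datum and goes through the levels. At level $k<n$ it conjectures the set $A_1$ of the module. Meanwhile it uses $K$ to search for a step after which no task is completed and no interrupt occurs. In Case 1 the search never ends, and the conjecture is correct. In Case 2 the learner changes to $A_j$ and stops. In Case 3 it computes $\sigma_{k+1}$ and proceeds. At level $n$ it computes $L_e$ using $K$. It issues at most $n+1$ hypotheses in all.

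*Proof that $\mathcal L\in\mathrm{TxtFex}_b$.* On an input of length $s$ the learner takes a datum $\langle e,k,\sigma,x\rangle$ of the highest level seen. If $k\geq n$ it outputs a canonical index for the set of data. Otherwise it runs the module for $(e,k,\sigma)$ for $s$ steps and outputs a fixed index for $A_i$. Here $i$ is the greatest number such that $i=1$, or $D_i$ is running, or $y_i$ is defined and occurs in the input.

On a text for $L_e$ the triple $(e,k,\sigma)$ stabilizes. If $k=n$, the learner converges to $L_e$. In Case 2 it follows from (1) that eventually $i=j$. In Case 1 it follows from (1) that eventually $i\le j$. The learner then uses only its indices for $A_1,\dots,A_j$, which are all correct, and $j\le b$. □

**Corollary 7** *Let $\mathcal L\in\mathrm{TxtFex}_b$ for some finite $b$. Then $\mathcal L\in\bigcup_n\mathrm{TxtBC}_n$ if and only if $\mathcal L\in\bigcup_n\mathrm{TxtEx}_n[K]$. On the other hand, $\mathrm{TxtFex}_*\cap\mathrm{TxtEx}_1[K]\not\subseteq\bigcup_n\mathrm{TxtBC}_n$.*

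*Proof.* The equivalence follows from Proposition 3 and Theorem 5. The learners in Theorem 6 are uniform in $b$. For the last claim we can therefore take the union of the classes for $n=1$ and $b=1,2,\dots$, with all elements tagged by $b$. □

No other Turing degree can take the place of that of $K$. (For comparisons of oracles in function learning, see [9].)

**Theorem 8** $\mathrm{TxtEx}\cap\bigcup_n\mathrm{TxtBC}_n=\mathrm{TxtEx}\cap\bigcup_n\mathrm{TxtEx}_n[A]$ *if and only if* $A\equiv_TK$.

*Proof.* Every class of finite sets is in TxtEx. By Corollary 7 it thus suffices to show that $X\le_TY$ whenever every class of finite sets in $\mathrm{TxtEx}_0[X]$ is in $\bigcup_n\mathrm{TxtEx}_n[Y]$.

Let $g=(\xi_0,\dots,\xi_l)$ be a list of binary strings that contains a prefix of $X$, and let $i(g)$ be the least $i$ with $\xi_i\prec X$. Consider the class of all sets $\{\langle g,j,c_j\rangle:j\le i(g)\}$, where $g$ is such a list and each $c_j$ is $0$ or $1$. It is in $\mathrm{TxtEx}_0[X]$. Let $Q$ be a $\mathrm{TxtEx}_n[Y]$-learner for it.

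For any list $g$, let $r(g,i)\le n+1$ be the greatest number of turning points of $Q$ on a sequence from some set $\{\langle g,j,c_j\rangle:j\le i\}$. The relation $r(g,i)\ge p$ is r.e. in $Y$, and $r$ is monotone in $i$. If $i<i(g)$, every such sequence extends to texts for two different members of the class, and so
$$r(g,i)<r(g,i(g)).\tag{2}$$

For $\xi\prec X$ and a list $\theta$, consider the concatenated lists $g=h\theta$ in which $h$ consists of extensions of $\xi$ and contains a prefix of $X$. Let $p(\xi,\theta)$ be the maximum of $r(g,i(g))$ over these lists. Fix $\xi$ and $\theta$ such that $p=p(\xi,\theta)$ is minimal, and let $\theta'$ be $\theta$ with the entry $\xi$ put in front. We claim that for every $\eta\succeq\xi$,
$$\eta\prec X\iff r(h\theta',|h|-1)\ge p\ \text{ for some nonempty list } h \text{ of extensions of }\eta.$$
If $\eta\prec X$, such a list exists because $p(\eta,\theta')\ge p$. If $\eta\not\prec X$, then $i(h\theta')=|h|$ for every list $h$ of extensions of $\eta$. So (2) gives $r(h\theta',|h|-1)<r(h\theta',|h|)\le p(\xi,\theta)$. This proves the claim. Hence the set of prefixes of $X$ is r.e. in $Y$, and $X\le_TY$. □

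## 4 Confidence and unions

For confident learning no bound on the number of final grammars is needed.

**Theorem 9** *A class in $\mathrm{TxtFex}_*$ is in $\mathrm{ConfTxtBC}$ if and only if it is in $\mathrm{ConfTxtEx}[K]$.*

*Proof.* One direction is Proposition 3. For the other, repeat the proof of Theorem 5 with no closing turning points and no bound on the size of records. Every text has finitely many turning points. Every $e$ has finitely many records, since their sizes decrease as their codes increase. So on every text the set of rules in force changes only finitely often. The proof of correctness is unchanged. □

By [13, Theorem 26], the family $\bigcup_n\mathrm{TxtBC}_n$ is not closed under finite unions. We can now determine its closure.

**Theorem 10** *The families $\bigcup_n\mathrm{TxtEx}_n[K]$ and $\mathrm{ConfTxtEx}[K]$ are closed under finite unions. For every class $\mathcal L$ the following are equivalent.*

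(a) $\mathcal L\in\bigcup_n\mathrm{TxtEx}_n[K]$.

(b) *$\mathcal L$ is a finite union of classes in $\mathrm{TxtBC}_1$.*

(c) *$\mathcal L$ is a finite union of classes in $\bigcup_n\mathrm{TxtBC}_n$.*

*Proof.* We combine two $K$-recursive learners as follows. While one of them outputs "?", copy the other. If their hypotheses at time $s$ are $i$ and $j$, look for the least $x\le s$ on which $W_i$ and $W_j$ differ. If there is none, output $i$. Otherwise output the index whose set contains $x$ if $x$ has appeared, and the other index if it has not. This causes at most two mind changes while $(i,j)$ stays fixed, and the limit is correct if either final hypothesis is. The closure properties follow.

Clearly (b) implies (c). By Proposition 3 and closure under unions, (c) implies (a). Now let $P$ be a $\mathrm{TxtEx}_n[K]$-learner for $\mathcal L$. For $1\le k\le n+1$, let $\mathcal L_k$ consist of those $L\in\mathcal L$ for which $k$ is the greatest number of turning points of $P$ on a sequence from $L$. On any sequence from $L\in\mathcal L_k$ with $k$ turning points, $P$ is correct. A learner can wait until it finds such a sequence from its data. So $\mathcal L_k\in\mathrm{TxtEx}_0[K]\subseteq\mathrm{TxtBC}_1$. □

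Together with Corollary 7 and Theorem 9 this gives the following.

**Corollary 11** *A finite union of classes in $\bigcup_n\mathrm{TxtBC}_n$ is in $\bigcup_n\mathrm{TxtBC}_n$ if it is in $\mathrm{TxtFex}_b$ for some finite $b$. A finite union of classes in $\mathrm{ConfTxtBC}$ is in $\mathrm{ConfTxtBC}$ if it is in $\mathrm{TxtFex}_*$.*

The next result shows that $\mathrm{TxtFex}_*$ cannot be replaced by TxtBC, either here or in Theorem 9. Note that both classes in it are in ConfTxtBC by Theorem 5.

**Theorem 12** *There are classes $\mathcal C_0\in\mathrm{TxtEx}_0$ and $\mathcal C_1\in\mathrm{TxtEx}_0[K]$ whose union is in $\mathrm{TxtBC}$ but not in $\mathrm{ConfTxtBC}$.*

*Proof.* Fix $e$ and let $N=\varphi_e$. Fresh elements now have the form $\langle e,x\rangle$. We enumerate a set $A$, initially $\{\langle e,0\rangle\}$. We maintain a sequence $\tau$ and a stack of entries $(\pi_j,y_j,B_j)$, $1\le j\le k$, both initially empty.

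The construction consists of successive *attempts*. Each attempt has its own set $B$, which receives everything that is ever put into $A$. The attempt first lists $A$. Then, adding a fresh element to $B$ at each step, it searches for $\tau'\succeq\tau$ from $B$ and $y\in B-\mathrm{content}(\tau')$ with $y\in W_{N(\tau')}$. If they are found, we let $\tau=\tau'$, put $\mathrm{content}(\tau)$ into $A$, push $(\tau,y,B)$ on the stack, and start a new attempt.

An *interrupt at $j$*, where $2\le j\le k$, occurs when $y_{j-1}$ appears in $W_{N(\pi_j)}$. We then stop the running attempt, and put the current elements of its set and of $B_j,\dots,B_k$ into $A$. We delete the entries $j,\dots,k$ and start a new attempt. Note that $y_j$ is a fresh element of its own attempt, so it stays outside $A$ while its entry is on the stack.

*Case 1: There are infinitely many interrupts at some $j$.* Take the least such $j$. Eventually entry $j-1$ is permanent, and the sets of all later attempts end up equal to $A$. The limit of $\tau$ is a text for $A$ on which $N$ infinitely often conjectures a set containing $y_{j-1}\notin A$. Put $A$ into $\mathcal C_0$.

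*Case 2: Some attempt runs forever.* Its set $B$ is infinite and is not learned by $N$. Put $B$ into $\mathcal C_1$.

*Case 3: Otherwise.* By induction on $j$, every position of the stack is eventually filled permanently. For the permanent entries, $y_j\in W_{N(\pi_j)}-W_{N(\pi_{j+1})}$. So $N$ is not confident. We put nothing into either class.

Thus no confident learner learns $\mathcal C_0\cup\mathcal C_1$. Any datum reveals $e$. Hence $\mathcal C_0\in\mathrm{TxtEx}_0$, and $\mathcal C_1\in\mathrm{TxtEx}_0[K]$ because $K$ can find the attempt that runs forever. The union is TxtBC-learned by conjecturing at time $s$ the set of the attempt that is running at step $s$. □

## 5 Syntactic convergence

The learner of Theorem 5 may change its index at every step. Suppose that a class has one learner that converges syntactically and another that makes few semantic mind changes. We show that a single learner can do both. The idea is to pass to an oracle procedure that asks only finitely many questions. Such a procedure can be simulated in the limit [9,10], and we poison the hypotheses that rest on wrong answers.

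**Theorem 13** *Let $\mathcal L\in\mathrm{TxtEx}$.*

(a) *If $\mathcal L\in\mathrm{TxtEx}_n[K]$, then $\mathcal L$ has a $\mathrm{TxtEx}$-learner that is also a $\mathrm{TxtBC}_{2n+1}$-learner.*

(b) *If $\mathcal L\in\mathrm{TxtBC}_n$, then $\mathcal L$ has a $\mathrm{TxtEx}$-learner that is also a $\mathrm{TxtBC}_{2n}$-learner.*

*Both bounds are optimal.*

*Proof.* The optimality of (a) is the case $b=1$ of Theorem 6. That of (b) will be proved in Theorem 14.

Let $M$ be a TxtEx-learner for $\mathcal L$, let $P$ be the other given learner, and let $t$ be a text for $L\in\mathcal L$. In both cases $P$ conjectures at most $n+1$ different languages on $t$, and almost always conjectures $L$. The following procedure $Q$ reads $t$ and uses the oracle $K$. It starts with $D=\emptyset$ and works in rounds $1,2,\dots$, each with two phases.

- *Searching.* Find $k$ and $\rho$ such that $e=P(t[k])$ is a number, $D\subseteq W_e$, $\rho$ is from $\mathrm{content}(t[k])$, and $(\rho,\{M(\rho)\})$ is a trap for $M$ on $W_e$. Announce $M(\rho)$.
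- *Waiting.* Without using the oracle, search for $\tau$ from $\mathrm{content}(t)$ with $M(\rho\tau)\ne M(\rho)$. If it is found, add $\mathrm{content}(\tau)$ to $D$ and start the next round.

In case (b), round $n+1$ is different. It finds $k$ with $P(t[k])\neq\,?$ and $D\subseteq W_{P(t[k])}$, announces $P(t[k])$, and waits forever. Since $P$ is recursive in this case, that round needs no oracle.

We always have $D\subseteq L$, so by Lemma 2 every searching phase ends. If a waiting phase ends, then $\tau$ is from $L$ but not from $W_e$. Hence $W_e\ne L$, and no later round uses the language $W_e$. So there is a last round $r\le n+1$.

Let $h_1,\dots,h_r$ be the announcements. If round $r$ is an ordinary round, then $(\rho,\{h_r\})$ is a trap on $L$, so $W_{h_r}=L$ by Lemma 2. If it is the special round, then $W_{h_r}$ differs from $n$ distinct wrong languages conjectured by $P$, so again $W_{h_r}=L$.

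For finite $F$, let $p(h,F)$ be an index for $W_h$ if $F\cap K=\emptyset$, and for $\mathbb N$ otherwise. The function $p$ can be chosen recursive. On input $t[s]$, the learner $N$ runs $Q$ for $s$ steps with oracle $K_s$. If this run is then in a waiting phase, $N$ outputs $p(h,F)$, where $h$ is the last announcement and $F$ is the set of queries answered negatively. Otherwise $N$ repeats its previous output, initially "?".

Call $s$ *good for $j$* if the run at time $s$ is in the waiting phase of round $j$ and $F\cap K=\emptyset$. Then all oracle answers in this run are correct, and all later runs agree with the true run of $Q$ until that waiting phase ends. So the times good for $j$ form a possibly empty interval, on which $N$ outputs one fixed index for $W_{h_j}$. These intervals occur in the order of $j$. The true run makes finitely many queries, so almost all times are good for $r$. Thus $N$ TxtEx-learns $L$.

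At all other times $N$ repeats itself or conjectures $\mathbb N$. Apart from repetitions, its languages therefore form a subsequence of
$$\mathbb N,\ W_{h_1},\ \mathbb N,\ W_{h_2},\ \dots,\ \mathbb N,\ W_{h_r}.$$
This gives at most $2r-1\le2n+1$ semantic mind changes, which proves (a).

For (b) it remains to save one term when $r=n+1$. If $n=0$, the oracle is never used, so the term $\mathbb N$ is missing. Let $n\geq1$. If no time is good for $n$, then $W_{h_n}$ is missing. If some time is good for $n$, then all later runs are correct, because $Q$ makes no queries after announcing $h_n$. In that case the last $\mathbb N$ is missing. □

## 6 Function learning

Poisoning relies on the existence of a largest language, and there is no largest partial function. We show that the simulations of Theorems 5 and 13 do fail for functions.

Write the values of a function or string as $f(x)=\langle a_x,c_x\rangle$. A *block* is a maximal interval of arguments on which $\varphi_{a_x}$ is the same partial function. Let $\mathcal X_n$ be the class of all recursive $f$ such that $f$ has at most $n+1$ blocks, $\varphi_{a_x}=f$ for almost all $x$, and $c_x$ converges to a program for $f$. This is a variant of the class $\mathcal X$ in [13, Section 5].

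Clearly $\mathcal X_n\in\mathrm{Ex}\cap\mathrm{BC}_n$, and the class of the graphs of its members is in $\mathrm{TxtEx}\cap\mathrm{TxtBC}_n$. The next proof adapts the moving anomaly argument of Case and Smith [8].

**Theorem 14**

(a) *Every $\mathrm{TxtEx}$-learner for the graphs of the functions in $\mathcal X_n$ makes at least $2n$ semantic mind changes on a text for one of them.*

(b) *Every $\mathrm{Ex}$-learner for $\mathcal X_1$ makes unboundedly many semantic mind changes on $\mathcal X_1$, and infinitely many on some recursive function.*

*Proof.* We may assume $n\geq1$. We present graphs in their natural order and identify a string with the corresponding sequence of pairs. A program can be converted into an index for its graph. So in both parts we have a learner $N$ that converges on each $f\in\mathcal X_n$ to an index for the graph of $f$.

Let $\sigma$ be a string with at most $n-1$ blocks, and let $r\in\mathbb N\cup\{\infty\}$. By the Operator Recursion Theorem [4] there are pairwise distinct programs $u,p_0,p_1,\dots,q_0,q_1,\dots$ that behave as follows. Let $w=\langle u,u\rangle$ and $\sigma_0=\sigma w$. The function $\varphi_u$ is the union of the strings $\sigma_s$ defined below.

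*Stage $s$.* Let $i$ be the number of earlier stages that ended by (ii), and let $v_s=\langle q_s,p_i\rangle$. For $\ell=1,2,\dots$, extend $\varphi_{q_s}$ and $\varphi_{p_i}$ to $\sigma_sv_s^\ell$, until one of the following applies.

(i) $N(\sigma_sv_s^\ell)\ne N(\sigma_s)$. Then let $\sigma_{s+1}=\sigma_sv_s^\ell$, and let $\varphi_{q_s}$ copy $\varphi_u$ from now on.

(ii) Condition (i) fails, $i<r$, and $N(\sigma_s)$ enumerates the graph of $\sigma_sv_s$ within $\ell$ steps. Then let $\sigma_{s+1}=\sigma_sw$.

Beyond $\sigma$, every first component in $\sigma_s$ is a program for $\varphi_u$. So $\sigma_s$ has at most one block more than $\sigma$.

There cannot be infinitely many stages with the same $i$, since then $\varphi_u=\varphi_{p_i}$ would be a member of $\mathcal X_n$ on which $N$ diverges. If stage $s$ never ends, then $g=\sigma_sv_s^\infty=\varphi_{q_s}=\varphi_{p_i}$ is in $\mathcal X_n$, and $N$ converges on $g$ to $N(\sigma_s)$. Hence $W_{N(\sigma_s)}$ is the graph of $g$, and $i=r$ because (ii) never applies. Thus exactly $r$ stages end by (ii), and for finite $r$ some stage never ends.

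*Proof of (b).* Let $\sigma$ be empty. Now all conjectured sets are graphs of partial functions. If stage $s$ ends by (ii), then $W_{N(\sigma_s)}$ contains $\langle|\sigma_s|,v_s\rangle$. If a later stage $s'$ ends by (ii) or never ends, then $W_{N(\sigma_{s'})}$ contains $\langle|\sigma_s|,w\rangle$. Since $v_s\neq w$, these sets differ. For finite $r$ this gives $r$ semantic mind changes on $g\in\mathcal X_1$. For $r=\infty$ it gives infinitely many on $\varphi_u$.

*Proof of (a).* Take $r=1$. Let $\pi$ be the string $\sigma_s$ of the stage that ends by (ii), and let $\tau$ be that of the stage that never ends. Then $\sigma w\preceq\pi$ and $\pi w\preceq\tau$. There are values $v,v'$, each with two distinct components, such that $W_{N(\pi)}$ includes the graph of $\pi v$ and $W_{N(\tau)}$ is the graph of $\tau v'^\infty$. In particular $W_{N(\pi)}\ne W_{N(\tau)}$.

Apply this $n$ times, starting with the empty string and using each $\tau$ as the next $\sigma$. We obtain $\pi_1\prec\tau_1\prec\dots\prec\pi_n\prec\tau_n$, where $\tau_k$ has at most $k$ blocks. By the Recursion Theorem there is a $d$ with $\varphi_d=\tau_n\langle d,d\rangle^\infty$. This function $f$ is in $\mathcal X_n$.

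The value $f(|\tau_k|)$ has equal components, so $W_{N(\tau_k)}$ omits the pair $\langle|\tau_k|,f(|\tau_k|)\rangle$. That pair belongs to the graph of $f$, and for $k<n$ also to $W_{N(\pi_{k+1})}$. Hence any two consecutive sets among
$$W_{N(\pi_1)},\ W_{N(\tau_1)},\ \dots,\ W_{N(\pi_n)},\ W_{N(\tau_n)},\ \mathrm{graph}(f)$$
differ, and $N$ makes at least $2n$ semantic mind changes on $f$. □

**Theorem 15** *There is a class of functions in $\mathrm{Ex}\cap\mathrm{Ex}_0[K]$ that is not in $\mathrm{ConfBC}$, and hence not in any $\mathrm{BC}_n$.*

*Proof.* As in [13], call $\tau$ a *seed* for $N$ if $N(\tau)$ is a program for a partial function that extends $\tau$. Let $\sigma_e$ be the least string that begins with $e$ and cannot be extended to a seed for $\varphi_e$, if there is one. The class of all functions $\sigma_e0^\infty$ is in Ex because its members are almost everywhere zero. It is in $\mathrm{Ex}_0[K]$ because $K$ can find $\sigma_e$ from $e$.

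If $N=\varphi_e$ BC-learns this class, then $\sigma_e$ does not exist. So there are seeds $\tau_0\prec\tau_1\prec\cdots$ for $N$ with $\tau_{j+1}(|\tau_j|)\ne\varphi_{N(\tau_j)}(|\tau_j|)$. On their union $N$ makes infinitely many semantic mind changes. The last claim follows from the inclusion $\mathrm{BC}_n\subseteq\mathrm{ConfBC}$ [13, Theorem 5]. □

By Theorem 5, the graphs of these functions can be learned from text by a learner that makes at most one semantic mind change on every text. So when mind changes are counted semantically, a lower bound for a class of functions need not hold for the class of their graphs. The usual transfer of negative results from functions to languages (cf. [13, Section 6]) therefore has to be checked case by case.
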